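\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mat}{\mathcal{M}}

\title{Exponential lower bounds on the number of monomials in certificates for
graph automorphism groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drecun recently showed how to certify that a list of automorphisms generates the
automorphism group of a graph, using an algebraic proof system with a symmetry
rule, and raised the question of lower bounds for such certificates. We construct
explicit graphs on $n$ vertices for which every certificate, with its polynomials
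written out in full, contains $2^{\Omega(n^{1/5})}$ distinct monomials. The bound
holds over every field. It holds even if one certificate works in any number of
fields and passes derived monomials between them. The main tool is an extension
theorem for designs, which also determines the polynomial calculus degree of the
bijective pigeonhole principle in characteristic $p$. If the two sides have sizes
$N$ and $N+\delta$, and $p^\ell$ is the largest power of $p$ dividing $\delta>0$,
then the degree is exactly $p^\ell$ whenever $N\ge 2p^\ell-1$.
\end{abstract}

\section{Introduction}

It is easy to check that given permutations $a_1,\dots,a_m$ are automorphisms of a
graph $G$. It is harder to check that they generate the whole group $\Aut(G)$,
because this asserts that no further automorphism exists. Applied to the disjoint
union of two connected graphs, such a check tells whether they are isomorphic.
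Polynomial-size certificates for all graphs would therefore place the graph
isomorphism problem in \textsc{coNP}.

Drecun \cite{Dre26} encodes the existence of a further automorphism by polynomial
equations and refutes them in a proof system with three rules. One of the rules
applies a symmetry of the equations to a derived polynomial. The refutation follows
an individualization-refinement search, works over a prime field with more than $n$
elements, and derives one monomial for each node of the search tree. Its size is
the bottleneck in the experiments. Among the proposed remedies are working over
$\mathbb{F}_2$ and handing parts of the proof to a general Nullstellensatz solver.
The paper ends by asking about lower bounds.

Several lower bounds are known for related models. Berkholz and Grohe
\cite{BG15,BG17} proved that polynomial calculus needs linear degree to refute
isomorphism, over any one field. Exponential bounds were obtained by Neuen and
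Schweitzer \cite{NS18} for individualization-refinement, and by Tor\'an and W\"orz
\cite{TW22} for resolution with a global symmetry rule. Following Cai, F\"urer and
Immerman \cite{CFI92}, their graphs encode linear equations modulo fixed primes.
These results do not cover a certificate which may perform Gaussian elimination in
each characteristic and combine the conclusions.

Linear algebra in all characteristics has been studied in finite model theory.
Lichter \cite{Lic23a} and Dawar, Gr\"adel and Lichter \cite{DGL23} defeated it with
equations modulo growing powers of two. Sheshadri \cite{She26} obtained a bound of
the form $2^{n^{\Omega(1)}}$ for choiceless programs with rank operators and
witnessed symmetric choice. That is the closest earlier result. It depends on the
programs being invariant under isomorphisms, whereas a certificate is tailored to
one graph and may refer to any vertex by name.

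In this paper, we prove an exponential lower bound for an extension of Drecun's
system in which every step has its own field and derived monomials may be moved
between fields. Size is measured by the number of monomials in the expanded
polynomials. The verifier of \cite{Dre26} computes and stores these polynomials, so
the proposed remedies, separately or together, cannot make it run in polynomial or
quasipolynomial time on all graphs. Like Lichter, we use equations modulo a power
of two. To neutralize the symmetry rule, we attach bits to the vertices. No
automorphism changes these bits, but this fact is hard to derive. Related devices
are used against symmetric choice in \cite{Lic23b,She26}.

The difficult characteristic is two, where we reduce from the bijective pigeonhole
principle. Razborov's degree bound \cite{Raz98} does not apply to this version of
the principle. For sides differing by $p^\ell$, Beame and Riis \cite{BR98} showed
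that its Nullstellensatz degree in characteristic $p$ lies between about $2^\ell$
and $p^\ell$, provided the sides have size at least about $(p+2)^\ell/2$. We close
this gap, prove the bound for polynomial calculus, and reduce the required size to
$2p^\ell-1$. The argument uses two published theorems from representation theory,
which are stated where they are needed.

\section{A proof system over several fields}
\label{sec:system}

This section recalls the encoding and the rules of \cite{Dre26} and adds a rule for
changing the field. We then determine which substitutions a certificate can use.

\subsection{Background}

Let $G$ be a simple graph on $n$ vertices with adjacency matrix $A$, let
$a_1,\dots,a_m\in\Aut(G)$, and let $X=(x_{u,v})$ be a matrix of variables. The set
$\mathcal{A}(G,a_1,\dots,a_m)$ consists of the following \emph{axioms}:
\begin{itemize}
\item $x_{u,v}^2-x_{u,v}$, and the product of any two distinct variables in a common
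row or column of $X$;
\item $\operatorname{RowS}_u=\sum_v x_{u,v}-1$ and
$\operatorname{ColS}_v=\sum_u x_{u,v}-1$;
\item $\operatorname{Iso}_{u,v}=(AX-XA)_{u,v}$;
\item $\operatorname{ExIso}_a=\prod_u x_{u,a(u)}$ for
$a\in\langle a_1,\dots,a_m\rangle$.
\end{itemize}
We write $F_K$ for this set read over a field $K$. For every $K$, its common zeros
are the permutation matrices of the automorphisms outside
$\langle a_1,\dots,a_m\rangle$.

A \emph{substitution} is a map $\sigma$ from variables to variables, and $f^\sigma$
is the result of applying it to a polynomial $f$. We call $\sigma$
\emph{admissible} over $K$ if $f^\sigma\in F_K$ for all $f\in F_K$.

\subsection{Proof system}

A \emph{derivation} is a sequence of polynomials, each over its own field, obtained
by the following rules.
\begin{description}
\item[Tautology.] Derive a member of $F_K$ over $K$.
\item[Ideal.] From $f_1,\dots,f_r$ over $K$, derive $\sum_i g_if_i$ over $K$. The
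\emph{multipliers} $g_i$ are arbitrary polynomials over $K$.
\item[Substitution.] From $f$ over $K$, derive $f^\sigma$ over $K$, where $\sigma$
is admissible over $K$.
\item[Transfer.] From a monomial over $K$, derive the same monomial over any other
field.
\end{description}
A \emph{certificate} is a derivation of $1$. Its \emph{size} is the number of
distinct monomials which occur in its polynomials and multipliers. The first three
rules, over one field, form the system of \cite{Dre26}.

The system is sound, since by induction every derived polynomial vanishes on the
common zeros of the axioms. For Substitution, note that composing a common zero
with an admissible $\sigma$ gives another common zero. For Transfer, note that
whether a monomial vanishes on a $0/1$ matrix does not depend on the field.

\begin{example}
The algorithm of \cite{Dre26} obtains the monomial of a search node from those of
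its children. With Transfer, the monomial of one child may come from a
Nullstellensatz solver over $\mathbb{F}_2$, that of another from a solver over
$\mathbb{F}_3$, and that of the parent from counting over a large prime field.
\end{example}

\subsection{The admissible substitutions}

The definition does not require a substitution to be injective, or to come from a
permutation of the vertices. Both properties turn out to be forced.

\begin{lemma}
\label{lem:subst}
Suppose that $G$ has a vertex of degree at least $2$. Every admissible substitution
has the form $x_{u,v}\mapsto x_{\alpha(u),\beta(v)}$ or
$x_{u,v}\mapsto x_{\beta(v),\alpha(u)}$, with $\alpha,\beta\in\Aut(G)$.
\end{lemma}

\begin{proof}
Let $\sigma$ be admissible, and note that $n\ge3$. Only $\operatorname{RowS}$ and
$\operatorname{ColS}$ have constant terms, so $\sigma$ maps each row and each column
of $X$ bijectively onto a row or a column. Only $\operatorname{ExIso}$ has degree
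$n$. Considering $\operatorname{ExIso}_{id}$, we see that each row and each column
contains exactly one of the variables $\sigma(x_{u,u})$.

Consequently, rows or columns with different indices have different images. For
$u\ne v$, the images of row $u$ and column $v$ share $\sigma(x_{u,v})$, so one of
them is a row and the other a column. Since $n\ge3$, all rows are sent in one
direction and all columns in the other. Thus $\sigma$ has one of the stated forms
for some permutations $\alpha$ and $\beta$.

The variables of $\operatorname{Iso}_{u,v}$ are indexed by the set
\[
J_{u,v}=(n_G(u)\times\{v\})\cup(\{u\}\times n_G(v)),
\]
where $n_G(u)$ is the neighborhood of $u$. The family of these sets is closed under
transposition. Hence, in both cases, $\alpha\times\beta$ maps each $J_{u,v}$ onto
some $J_{u',v'}$. Choose $v$ of degree at least $2$. The image has at least two
entries in row $\alpha(u)$, which forces $u'=\alpha(u)$. Comparing the other
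occupied rows gives $\alpha(n_G(u))=n_G(\alpha(u))$. So $\alpha\in\Aut(G)$, and the
argument for $\beta$ is symmetric.
\end{proof}

\section{Designs for the bijective pigeonhole principle}
\label{sec:designs}

A design imitates a random bijection between two sets, with probabilities in a
field. In this section we show that designs can be extended even when the sets have
different sizes. Throughout the section, $K$ is a field of characteristic $p>0$.

\subsection{Notation and definitions}

A \emph{board} $(R,C)$ consists of disjoint finite sets of \emph{rows} and
\emph{columns}, together called \emph{lines}. Its \emph{excess} is $|C|-|R|$. A
\emph{position} $rc$ lies on the lines $r\in R$ and $c\in C$. A \emph{matching} is a
set of positions no two of which lie on a common line, and it \emph{covers} the
lines on which they lie. We use $+$ and $-$ for adding and removing one element of
a set.

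Let $\theta$ be a $K$-valued function on matchings. For a line $\lambda$ and a
matching $\mu$ which does not cover it, define
\[
\partial_\lambda\theta(\mu)=\sum_e\theta(\mu+e)-\theta(\mu),
\]
where $e$ ranges over the positions on $\lambda$ such that $\mu+e$ is a matching. A
\emph{$k$-design} is a function $\theta$ on matchings of size at most $k$ such that
$\partial_\lambda\theta(\mu)=0$ whenever $|\mu|<k$. It is \emph{normalized} if
$\theta(\emptyset)=1$. Functions are extended by zero where necessary.

\begin{example}
In characteristic $2$, the constant function $1$ is a normalized $1$-design on a
board with one row and three columns. On a square board, a perfect matching $\pi$
gives a normalized $k$-design for every $k$, namely the indicator of
$\mu\subseteq\pi$.
\end{example}

Given functions $\theta_1,\theta_2$ on disjoint boards, we define
$\theta_1\otimes\theta_2$ on their union. Its value is
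$\theta_1(\mu_1)\theta_2(\mu_2)$ on a union of matchings $\mu_1,\mu_2$ of the two
boards, and zero on all other matchings. If $\lambda$ belongs to the first board,
then $\partial_\lambda(\theta_1\otimes\theta_2)=(\partial_\lambda\theta_1)\otimes\theta_2$.
In particular, a product of $k$-designs restricts to a $k$-design.

For a set $S$ of lines, let $\Mat(S)$ be the set of matchings which cover $S$ and
all of whose positions lie on lines of $S$. For $S\subseteq S'$, a member of
$\Mat(S')$ \emph{restricts} to a member of $\Mat(S)$ by keeping the positions on
lines of $S$.

\begin{lemma}
\label{lem:basic}
Let $\theta$ be a $k$-design.
\begin{itemize}
\item[(a)] If $S\subseteq S'$, $|S'|\le k$ and $\mu\in\Mat(S)$, then $\theta(\mu)$
is the sum of $\theta(\mu')$ over all $\mu'\in\Mat(S')$ which restrict to $\mu$.
\item[(b)] Let $\mu_0$ be a matching of size at most $k$. Put
$\theta_{\mu_0}(\mu)=\theta(\mu\cup\mu_0)$, read as zero if the union is not a
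matching. Then $\theta_{\mu_0}$ is a $(k-|\mu_0|)$-design.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), we may assume $S'=S+\lambda$. If $\mu$ covers $\lambda$, it is its own
unique extension. Otherwise the claim is $\partial_\lambda\theta(\mu)=0$.

For (b), let $|\mu|<k-|\mu_0|$ and let $\lambda$ not be covered by $\mu$. If
$\mu\cup\mu_0$ is not a matching, all terms of $\partial_\lambda\theta_{\mu_0}(\mu)$
vanish. If it is a matching and $\mu_0$ covers $\lambda$, only the position of
$\mu_0$ on $\lambda$ contributes to the sum, and the two terms cancel. In the
remaining case the expression equals $\partial_\lambda\theta(\mu\cup\mu_0)=0$.
\end{proof}

\subsection{Designs on large boards}

We first construct designs without controlling the size of the board. The recursion
follows that of Beame and Riis \cite{BR98}, which multiplies the excess by $p$ and
$k+1$ by $2$. With larger blocks, both quantities can be multiplied by $p$. The
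uniform design $\nu$ in the proof also appears in \cite{Hit26}.

\begin{lemma}
\label{lem:large}
Let $\delta$ be a positive multiple of $p^\ell$. Every sufficiently large board of
excess $\delta$ has a normalized $(p^\ell-1)$-design.
\end{lemma}

\begin{proof}
Given a normalized $d$-design $\theta$ on a board, we construct a normalized
$(pd+p-1)$-design on a board with $p$ times the excess. The lemma follows by
applying this $\ell$ times to a $0$-design of excess $\delta/p^\ell$, and then
taking products with perfect matchings.

Let $I$ be a set of size $2p-1$. Replace each row $r$ by a \emph{block} with rows
$r_i$ for $i\in I$ and with $p-1$ columns. Replace each column $c$ by a block with
columns $c_i$ for $i\in I$ and with $p-1$ rows. The union of the blocks is the new
board. On the block of an old line $v$, define
\[
\nu_v(\mu)=\frac{(p-1-|\mu|)!}{(p-1)!}.
\]
A matching $\mu$ of the block can be extended on an uncovered line in $p-1-|\mu|$ or
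$2p-1-|\mu|$ ways. Hence $\partial_\lambda\nu_v(\mu)=0$ whenever $|\mu|<p-1$.

For an old position $e=rc$, the blocks of $r$ and $c$ together form a square board.
Choose a perfect matching of it as follows. Pick a set $H\subseteq I$ of size $p$
and include $r_ic_i$ for all $i\in H$. Then complete the matching inside each block
by an arbitrary bijection. The number of choices is $\binom{2p-1}{p}((p-1)!)^2$,
which is $1$ modulo $p$. Let $\omega_e(\mu)\in K$ be the fraction of the choices
which contain $\mu$. Then $\partial_\lambda\omega_e=0$ for every line $\lambda$.

We claim that
\[
\eta_e=\omega_e-\nu_r\otimes\nu_c
\]
vanishes on matchings of size less than $p$. Both terms vanish unless $\mu$ consists
of matchings $\mu_r,\mu_c$ inside the blocks and some number $u$ of positions
$r_ic_i$. Let $t$ be the number of indices in $I$ used by $\mu_r$ or $\mu_c$. Then
\[
\omega_e(\mu)=\nu_r(\mu_r)\,\nu_c(\mu_c)\binom{2p-1-t-u}{p-u}.
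\]
If $|\mu|<p$, then $t+u<p$. By Lucas's theorem, the binomial coefficient is then $1$
for $u=0$ and $0$ for $u>0$. This proves the claim.

For an old matching $\mu$, let $\Pi_\mu$ be the product of the $\eta_e$ for
$e\in\mu$ and the $\nu_v$ for all old lines $v$ not covered by $\mu$. Define
\[
\theta'=\sum_{|\mu|\le d}\theta(\mu)\,\Pi_\mu .
\]
We have $\theta'(\emptyset)=1$. Let $\lambda$ be a line in the block of $v$. If the
old position $e$ lies on $v$ and $v'$, then
$\partial_\lambda\eta_e=-(\partial_\lambda\nu_v)\otimes\nu_{v'}$. Grouping each
$\mu$ which does not cover $v$ with its extensions on $v$, we get
\[
\partial_\lambda\theta'
=-\sum_{\mu}\partial_v\theta(\mu)\cdot(\partial_\lambda\nu_v)\otimes\Pi_\mu^{v}.
\]
Here $\mu$ ranges over the matchings of size at most $d$ which do not cover $v$, and
$\Pi^v_\mu$ is $\Pi_\mu$ without the factor $\nu_v$. Only terms with $|\mu|=d$
contribute. Each of them vanishes on matchings of size less than $(p-1)+pd$, as
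required.
\end{proof}

\subsection{Extending designs}

A single design rules out a Nullstellensatz identity of low degree. In a derivation,
however, terms may cancel and the result may then be multiplied again. To handle
this, we show that \emph{every} design can be extended. The argument was motivated
by Harman's periodicity theorem for representations of symmetric groups
\cite{Har15}, but does not use it. We begin with square boards.

\begin{lemma}
\label{lem:square}
On a square board, every $j$-design extends to a $k$-design for every $k\ge j$.
\end{lemma}

\begin{proof}
The case $j=0$ is clear. Let $j\ge1$, and identify both $R$ and $C$ with
$\{1,\dots,N\}$. The partition algebra acts on $(K^N)^{\otimes j}$. Its action is
generated by the permutations of the factors, the all-ones matrix acting on the
first factor and, for $j\ge2$, the projection onto the basis tuples whose first two
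entries are equal. Bowman, Doty and Martin \cite{BDM22} proved that, over any
commutative ring, every endomorphism commuting with this action is a linear
combination of $j$-th tensor powers of permutation matrices.

Given a $j$-design $\theta$, let $Y$ be the matrix whose entry at
$((r_1,\dots,r_j),(c_1,\dots,c_j))$ is $\theta(\{r_1c_1,\dots,r_jc_j\})$, or zero if
this set is not a matching. Clearly $Y$ commutes with the permutations of the
factors and with the projection. Multiplying $Y$ by the all-ones matrix on either
side gives the entry $\theta(\{r_2c_2,\dots,r_jc_j\})$, as in
Lemma~\ref{lem:basic}(b). The theorem therefore applies, and $\theta$ is a linear
combination of the designs of perfect matchings. Each of these extends.
\end{proof}

Let $Z_k(R,C)$ be the space of $k$-designs which vanish on all matchings of size
less than $k$. Extension by zero makes $Z_k(R',C')$ a subspace of $Z_k(R,C)$
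whenever $R'\subseteq R$ and $C'\subseteq C$.

\begin{lemma}
\label{lem:null}
The following statements hold, as do those obtained by exchanging rows and columns.
\begin{itemize}
\item[(a)] $Z_k(R,C)$ is the sum of its subspaces $Z_k(R,C')$ with $|C'|\le2k+1$.
\item[(b)] Let $|C|\ge2k+3$, and let $(z_c)_{c\in C}$ be a family with
$z_c\in Z_k(R,C-c)$ and $\sum_c z_c=0$. Then it is a sum of families which have an
element $z\in Z_k(R,C-c-c')$ at one index $c$, the element $-z$ at another index
$c'$, and zero elsewhere.
\end{itemize}
\end{lemma}

\begin{proof}
An FI-module is a functor from finite sets and injections to abelian groups. Its
degree is the largest size of a set on which it is non-zero. Let $H_0$ be the
quotient by the images from proper subsets, and let $H_i$ be its left derived
functors. We use the following results of Church and Ellenberg
\cite[Lemma 2.3, Theorems A and C]{CE17}.
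\begin{itemize}
\item Free FI-modules have $H_i=0$ for $i>0$.
\item If $H_0(W)$ and $H_1(W)$ have degree at most $k$, then $H_i(W)$ has degree at
most $2k-1+i$ for all $i>0$.
\item If $H_0(Z)$ and $H_1(Z)$ have degree at most $d$, then $Z(C)$ is the colimit
of the groups $Z(C')$ over all $C'\subseteq C$ with $|C'|\le d$.
\end{itemize}

Fix $R$ and let $C$ vary. Let $E_1(C)$ be the vector space whose basis is the set of
matchings of size $k$. Let $E_0(C)$ have as its basis the pairs $(\mu,\lambda)$,
where $\mu$ is a matching of size $k-1$ and $\lambda$ is an uncovered line. Both are
free FI-modules generated in degrees at most $k$. The homomorphism
\[
E_1\to E_0,\qquad \mu\mapsto\sum_{rc\in\mu}\bigl((\mu-rc,r)+(\mu-rc,c)\bigr)
\]
has kernel $Z=Z_k(R,\cdot)$. For its cokernel $W$, both $H_0(W)$ and $H_1(W)$ have
degree at most $k$. The long exact sequences give
\[
\deg H_0(Z)\le\max\{k,\deg H_2(W)\}\le2k+1,\qquad
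\deg H_1(Z)=\deg H_3(W)\le2k+2 .
\]
The first inequality is (a).

For (b), let $Q$ be the quotient of $\bigoplus_cZ(C-c)$ by the families in the
statement. If $|C'|\le2k+2$, any choice of $c\notin C'$ gives a map $Z(C')\to Q$,
and this map does not depend on the choice. By the colimit description, these maps
induce a map $Z(C)\to Q$, which is surjective by (a). Following it by the summation
map $Q\to Z(C)$ gives the identity. The summation map is therefore injective.
\end{proof}

The next lemma carries the extension property from a board to a smaller one. Its
complete proof is in Appendix~\ref{app:shrink}.

\begin{lemma}
\label{lem:shrink}
Let $k\ge1$ and $|R|,|C|\ge2k+2$, and let $a\in R$ and $b\in C$. If every
$(k-1)$-design on $(R,C)$ extends to a $k$-design, then the same holds on
$(R-a,C-b)$.
\end{lemma}

\begin{proof}[Proof sketch]
Multiply the given design by the perfect matching $\{ab\}$ and extend the product.
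The extension may put weight on other positions of row $a$ and column $b$. For each
of these two lines, the unwanted weights form a family as in
Lemma~\ref{lem:null}(b), and they can be removed by subtracting elements of
$Z_k(R,C)$.
\end{proof}

\begin{theorem}[Extension]
\label{thm:extension}
Let the excess of $(R,C)$ be a positive multiple of $p^\ell$, let $k<p^\ell$, and
let $|R|\ge2k+1$. Then every $j$-design on $(R,C)$ with $j\le k$ extends to a
$k$-design. In particular, there is a normalized $k$-design.
\end{theorem}

\begin{proof}
It suffices to treat $j=k-1$. By Lemma~\ref{lem:shrink}, we may assume that the
board is as large as we like. By Lemma~\ref{lem:large}, we may then assume that it
has a normalized $k$-design even after any square board of side at most $2k-1$ is
removed.

Let $\theta$ be a $(k-1)$-design. For $i=0,\dots,k-1$ in turn, we make $\theta$
vanish on matchings of size $i$ by subtracting restrictions of $k$-designs. At stage
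$i$, the restriction of $\theta$ to sizes at most $i$ lies in $Z_i(R,C)$. Applying
Lemma~\ref{lem:null}(a) to the columns and then to the rows, write it as a sum of
elements $z\in Z_i(R',C')$ with $|R'|=|C'|=2i+1$.

By Lemma~\ref{lem:square}, each $z$ extends to a $k$-design on $(R',C')$. Multiply
this extension by a normalized $k$-design on the complementary board. The product is
a $k$-design on $(R,C)$ which agrees with $z$ on all matchings of size at most $i$.
Subtracting these products completes the stage.
\end{proof}

The \emph{bijective pigeonhole principle} on a board has a variable $x_e$ for each
position. Its axioms are $x_e^2-x_e$, the products $x_ex_{e'}$ for distinct
positions on a common line, and $\sum_{e\text{ on }\lambda}x_e-1$ for each line
$\lambda$. A polynomial calculus refutation \cite{CEI96} derives $1$ from the axioms
by linear combinations and multiplication by variables. Its degree is the largest
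degree of a polynomial in it.

\begin{corollary}
\label{cor:php}
Let $N,\delta\ge1$, and let $p^\ell$ be the largest power of $p$ dividing $\delta$.
Let $d$ be the least degree of a polynomial calculus refutation over $K$ of the
bijective pigeonhole principle with $N$ rows and $N+\delta$ columns. Then
\[
\min\{p^\ell,\lceil N/2\rceil\}\le d\le\min\{p^\ell,N+1\}.
\]
In particular, $d=p^\ell$ if $N\ge2p^\ell-1$.
\end{corollary}

\begin{proof}
Let $k=\min\{p^\ell,\lceil N/2\rceil\}-1$. A $k$-design $\theta$ defines a linear
functional on the polynomials of degree at most $k$. It sends a monomial to
$\theta(\mu)$ if its variables form a matching $\mu$, and to zero otherwise. The
common kernel $D$ of these functionals contains the axioms of degree at most $k$,
and by Theorem~\ref{thm:extension} it does not contain $1$. If $f\in D$ has degree
less than $k$, then $\theta(x_ef)=\theta_{\{e\}}(f)=0$, because $\theta_{\{e\}}$
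extends to a $k$-design. So derivations of degree at most $k$ stay in $D$.

For the upper bound, suppose that there is no refutation of degree at most $k$, for
some $k\ge1$. Then some linear functional sends $1$ to $1$ and vanishes on all
multiples of axioms of degree at most $k$. It gives a normalized $k$-design. By
Lemma~\ref{lem:basic}(a), its values on $\Mat(S)$ sum to $1$ whenever $|S|\le k$.
This is impossible for $k=N+1$, since $\Mat(S)$ is empty when $S$ consists of $N+1$
columns. Summing over all sets of $k$ rows, and over all sets of $k$ columns, gives
$\binom Nk=\binom{N+\delta}{k}$ in $K$. By Lucas's theorem, this is impossible for
$k=p^\ell$.
\end{proof}

\section{Constructing the hard graphs}
\label{sec:graphs}

In this section we describe a system of linear equations whose solutions are the
automorphisms of a graph. Some of its unknowns are bits which vanish in every
solution, although the equations of a few lines place no restriction on them.

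\subsection{A linear system}

Let $h\ge8$ be a power of two and put $q=2h$. Fix a board with $3h$ rows and $4h$
columns, and let $L$ be its set of lines. The unknowns are a bit $s_j\in\Z_2$ and a
matrix $t^j=(t^j_e)$ over $\Z_q$, indexed by the positions, for every $j\in L$. The
\emph{equations of a line} $\lambda$ are
\begin{equation}
\label{eq:system}
\sum_{e\text{ on }\lambda}t^j_e=[j=\lambda]\,h\,s_\lambda\qquad(j\in L).
\end{equation}
The bracket is $1$ if its condition holds and $0$ otherwise. Note that
$s\mapsto hs$ is a homomorphism from $\Z_2$ to $\Z_q$.

Let $\Gamma$ be the group of solutions. Summing the entries of $t^j$ by rows and by
columns shows that $hs_j=0$. Thus $s=0$ in every solution, and $\Gamma$ consists of
the tuples of matrices all of whose line sums are zero.

Now fix an arbitrary $s\in\Z_2^L$. For $S\subseteq L$, let $T_s(S)$ be the set of
assignments to the $t^j_e$, with $e$ on a line of $S$, which satisfy the equations
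of the lines in $S$. The group $\Gamma$ acts on $T_s(S)$ by addition.

\begin{lemma}
\label{lem:local}
If $|S|<3h$, then $T_s(S)$ is non-empty and $\Gamma$ is transitive on it.
\end{lemma}

\begin{proof}
Choose a row $a$ and a column $b$ outside $S$. For each $j\in S$, put $t^j_e=hs_j$
at the position where $j$ crosses $a$ or $b$, and set all other entries to zero.
This is an element of $T_s(S)$.

The difference of two elements has zero sums on the lines of $S$. Extend each of its
matrices by zero. Correct the sum of each row outside $S+a$ by changing its entry in
column $b$, and the sum of each column outside $S+b$ by changing its entry in row
$a$. Finally, correct row $a$ at the position $ab$. Column $b$ then has sum zero as
well. No entry on a line of $S$ was changed, so the difference extends to an element
of $\Gamma$.
\end{proof}

\subsection{The graph}

The graph $G_h$ consists of \emph{cells} and a \emph{frame}. Every cell is a finite
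abelian group which belongs to one line, and every vertex of a cell has a first
coordinate in $\Z_2$, called its \emph{bit}.

Let $\lambda$ be a line with positions $e_1,\dots,e_d$. It has a cell
$V_\lambda=\Z_2$. For every $j\in L$ and $1\le i\le d$, it also has a cell
\[
V_{\lambda,j,i}=\bigl\{(\varepsilon,y,y')\in\Z_2\times\Z_q^2 \bigm|
y=0\text{ if }i=1,\ \ y'=[j=\lambda]h\varepsilon\text{ if }i=d\bigr\}.
\]
The coordinates $y$ and $y'$ represent the partial sums of \eqref{eq:system} before
and after $e_i$. We join
\begin{enumerate}
\item vertices of $V_\lambda$ and $V_{\lambda,j,i}$ with the same bit;
\item a vertex of $V_{\lambda,j,i}$ and a vertex of $V_{\lambda,j,i+1}$, if the
coordinate $y'$ of the former equals the coordinate $y$ of the latter;
\item vertices of the row cell and the column cell for the same position and the
same $j$, if they have the same difference $y'-y$.
\end{enumerate}

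For each of these cells $V$, fix a generating set of at most three elements. For
each generator $g$, add two copies $V'$ and $V''$ of $V$ as further cells of the
same line. For every $u\in V$, join $u$ to $u'$, $u'$ to $u''$, and $u''$ to
$u+g\in V$.

Finally, number all the cells from $1$ to $r$. The frame consists of a path
$v_0v_1\dots v_r$ and a vertex $v_*$. For $i\ge1$, join $v_i$ to every vertex of the
$i$-th cell. Join $v_*$ to every vertex of every cell. There are $O(h^3)$ cells,
each of size at most $8h^2$, so $G_h$ has $O(h^5)$ vertices.

An element $t\in T_s(S)$ determines a translation of every cell of a line
$\lambda\in S$. It translates $V_\lambda$ by $s_\lambda$ and $V_{\lambda,j,i}$ by
\[
\Bigl(s_\lambda,\ \sum_{i'<i}t^j_{e_{i'}},\ \sum_{i'\le i}t^j_{e_{i'}}\Bigr),
\]
and it acts on copies as on their originals. Let $\tau_t$ denote these translations
together with the identity on the frame. The translation vectors agree on the
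quantities compared in conditions 1--3. Hence $\tau_t$ is an automorphism of the
subgraph induced by the frame and the cells of the lines in $S$.

\begin{lemma}
\label{lem:aut}
The automorphisms of $G_h$ are exactly the maps $\tau_t$ with $t\in\Gamma=T_0(L)$.
In particular, they preserve every cell and every bit.
\end{lemma}

\begin{proof}
The neighbors of a vertex other than $v_*$ lie in the cells of at most two lines,
apart from at most two frame vertices. So $v_*$ is the unique vertex of largest
degree. Its non-neighbors induce the path, whose ends have different degrees in
$G_h$. An automorphism therefore fixes the frame and preserves every cell.

It acts on a cell and on its copies by the same permutation, and this permutation
commutes with adding each generator. It is therefore a translation. The zero
elements of the cells satisfy conditions 1--3, so their images, the translation
vectors, do so too. This says that the vectors come from a solution of
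\eqref{eq:system}.
\end{proof}

\section{The lower bound}
\label{sec:lower}

Given a small certificate, we will choose $s$ so that all its monomials which
involve many lines disappear. This choice is compatible with the Substitution rule,
because automorphisms preserve bits. We then show that what remains of the
certificate stays inside a family of subspaces which do not contain $1$.

\subsection{Restricting the variables}

Fix $s\in\Z_2^L$, write $T(S)=T_s(S)$, and put $w=h/2-1$. We call $x_{u,v}$ a
\emph{live variable of the line} $\lambda$ if $u$ and $v$ lie in the same cell of
$\lambda$ and their bits differ by $s_\lambda$. The \emph{restriction} $\rho_s$
keeps the live variables, replaces $x_{u,u}$ by $1$ for frame vertices $u$, and
replaces every other variable by $0$.

The \emph{width} of a monomial in live variables is the number of lines to which its
variables belong. Let $P_d(K)$ be the span over $K$ of the monomials of width at
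most $d$. A polynomial in the live variables of a set $S$ of lines defines a
function on $T(S)$, through $x_{u,v}(t)=[\tau_t(u)=v]$.

Let $\Sigma$ be the group of all substitutions of the two forms in
Lemma~\ref{lem:subst}. By Lemma~\ref{lem:aut}, it permutes the live variables of
each line and commutes with $\rho_s$. For $\alpha,\beta\in\Gamma$ we have
\begin{equation}
\label{eq:action}
x_{\tau_\alpha(u),\tau_\beta(v)}(t)=x_{u,v}(t+\alpha-\beta),\qquad
x_{v,u}(t)=x_{u,v}(-t).
\end{equation}
Here $-t\in T(S)$ because $-h=h$ in $\Z_q$. Thus $\Sigma$ preserves the property of
vanishing on $T(S)$.

\subsection{Invariant subspaces}

\begin{lemma}
\label{lem:spaces}
For every field $K$ there is a subspace $D_K\subseteq P_{2w}(K)$ with the following
properties.
\begin{itemize}
\item[(a)] If $|S|\le2w$, then $D_K$ contains every polynomial in the live variables
of $S$ which vanishes on $T(S)$.
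\item[(b)] If $f\in D_K\cap P_w(K)$ and $g\in P_w(K)$, then $gf\in D_K$.
\item[(c)] $1\notin D_K$.
\item[(d)] $D_K$ is closed under $\Sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
If a subspace satisfies (a)--(c), then so do its images under $\Sigma$, and their
intersection satisfies (a)--(d). It suffices, then, to obtain (a)--(c). In (b) we
may assume that $g$ is a monomial. We distinguish two cases.

(1) $K$ has characteristic $2$. The board has excess $h$, and we have $2w<h$ and
$4w+1\le3h$. So Theorem~\ref{thm:extension} applies with $k=2w$.

For each $j\in L$, choose a matrix $B^j$ over $\Z_q$ whose sum on line $j$ is $1+h$
and whose other line sums are $1$. Such a matrix exists because the prescribed row
sums and column sums have the same total modulo $2h$. Reading $s_j$ as the integer
$0$ or $1$, define for $\mu\in\Mat(S)$
\[
t^j_e(\mu)=s_j\bigl([e\in\mu]-B^j_e\bigr).
\]
The sum of these entries on a line $\lambda\in S$ is
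$-[j=\lambda]hs_j=[j=\lambda]hs_\lambda$. Hence $\mu\mapsto t(\mu)$ maps $\Mat(S)$
to $T(S)$, and it commutes with restriction to subsets of $S$.

Let $\theta$ be a $d$-design, and let $M$ be a monomial in the live variables of a
set $S$ of at most $d$ lines. Define
\[
\theta(M)=\sum_{\mu\in\Mat(S)}\theta(\mu)\,M(t(\mu)).
\]
By Lemma~\ref{lem:basic}(a), this does not depend on $S$, so it gives a linear
functional on $P_d(K)$. Let $D_K$ be the common kernel of the functionals of all
$2w$-designs. Property (a) is immediate, and (c) holds because a normalized
$2w$-design exists.

For (b), let $S_0$ be the set of lines of $g$. The members of $\Mat(S_0\cup S)$
correspond bijectively to the pairs in $\Mat(S_0)\times\Mat(S)$ whose union is a
matching. Applying this to each monomial of $f$, we obtain for every $2w$-design
$\theta$
\[
\theta(gf)=\sum_{\mu_0\in\Mat(S_0)}g(t(\mu_0))\,\theta_{\mu_0}(f).
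\]
By Lemma~\ref{lem:basic}(b), each $\theta_{\mu_0}$ restricts to a $w$-design. By
Theorem~\ref{thm:extension}, this restriction extends to a $2w$-design, which takes
the same value on $f\in P_w(K)$. Since $f\in D_K$, that value is zero.

(2) $K$ has any other characteristic. Here we use the familiar character argument
for linear equations \cite{BGIP01,BG15}. Let $\overline K$ be the algebraic closure
of $K$. By Lemma~\ref{lem:local}, for sets of fewer than $3h$ lines, $|T(S)|$ is a
power of two and the restriction maps are surjective with fibers of equal size. So
the average $\E[\varphi]$ of a function $\varphi:T(S)\to\overline K$ is defined, and
it does not change when $S$ is enlarged within this range. All sets used below have
at most $5w<3h$ lines.

Let $D_K$ consist of the $f\in P_{2w}(K)$ such that $\E[f\varphi]=0$ for all
functions $\varphi:T(S)\to\overline K$ with $|S|\le2w$. The average is computed
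separately for each monomial of $f$. Properties (a) and (c) are immediate.

For (b), it suffices to prove that $\E[f\psi]=0$ for every function $\psi$ on $T(S)$
with $|S|\le3w$. Since $\Gamma$ is an abelian $2$-group, $\psi$ is a sum of
eigenfunctions. We may thus assume that $\psi(t+\gamma)=\chi(\gamma)\psi(t)$ for a
character $\chi$ of $\Gamma$. We may also assume that $\E[M\psi]\ne0$ for some
monomial $M$ of $f$, as otherwise there is nothing to prove.

Let $S_M$ be the set of lines of $M$. Average $\psi$ over the fibers of
$T(S\cup S_M)\to T(S_M)$. The result $\psi'$ is a non-zero eigenfunction on $T(S_M)$
with character $\chi$. Since $\Gamma$ is transitive on $T(S\cup S_M)$, we have
$\psi=c\psi'$ on that set for some constant $c$. This identity persists when the
lines of any monomial of $f$ are added. Therefore $\E[f\psi]=c\,\E[f\psi']$, which
is zero because $|S_M|\le w$.
\end{proof}

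The next lemma shows that all the spaces $D_K$ contain the same monomials of small
width.

\begin{lemma}
\label{lem:monomial}
Let $M$ be a monomial of width at most $w$, with set of lines $S$. Then $M\in D_K$
if and only if $M$ vanishes on $T(S)$.
\end{lemma}

\begin{proof}
One direction is Lemma~\ref{lem:spaces}(a). For the other, suppose that $M\in D_K$
and $M(t)=1$ for some $t\in T(S)$. Let $\Gamma_0\le\Gamma$ be the subgroup acting
trivially on the cells which occur in $M$. By Lemma~\ref{lem:local}, $M$ is the
indicator function of $t+\Gamma_0$, and the distinct translates of this set
partition $T(S)$. By \eqref{eq:action}, their indicator functions are monomials
$M^{\sigma_1},\dots,M^{\sigma_r}$ with $\sigma_i\in\Sigma$. These lie in $D_K$ by
(d), and $\sum_iM^{\sigma_i}-1$ lies in $D_K$ by (a). This contradicts (c).
\end{proof}

\subsection{Certificate size}

We can now prove the main theorem.

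\begin{theorem}
\label{thm:main}
Let $h\ge8$ be a power of two, and let $a_1,\dots,a_m$ be any generators of
$\Aut(G_h)$. Every certificate for $\mathcal{A}(G_h,a_1,\dots,a_m)$ in the system
with the rules Tautology, Ideal, Substitution and Transfer has size at least
$2^{h/2}$.
\end{theorem}

\begin{proof}
Suppose that a certificate has size less than $2^{h/2}=2^{w+1}$. Call a monomial
\emph{wide} if, for more than $w$ lines $\lambda$, it contains a variable $x_{u,v}$
with $u$ and $v$ in a common cell of $\lambda$. Such a variable is live for only one
value of $s_\lambda$. For a uniformly random $s$, a wide monomial therefore survives
$\rho_s$ with probability at most $2^{-(w+1)}$. By the union bound, there is an $s$
such that $\rho_s$ sends every wide monomial of the certificate to zero. For this
$s$, all restricted polynomials and multipliers lie in the spaces $P_w(K)$.

We show by induction that $\rho_s(f)\in D_K$ whenever the certificate derives $f$
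over $K$.
\begin{description}
\item[Tautology.] Each $\operatorname{ExIso}_a$ is a wide monomial, so if it occurs,
it restricts to zero. Any other axiom is indexed by at most three vertices. Let $S$
be the set of lines of the cells containing them. The restricted axiom uses only
live variables of $S$. Its value at $t\in T(S)$ is the value at $\tau_t$ of the
corresponding axiom for the subgraph induced by the frame and the cells of $S$. This
is zero, since $\tau_t$ is an automorphism of that subgraph. Now apply
Lemma~\ref{lem:spaces}(a).
\item[Ideal.] We have $\rho_s(\sum_ig_if_i)=\sum_i\rho_s(g_i)\rho_s(f_i)$, and every
summand lies in $D_K$ by Lemma~\ref{lem:spaces}(b).
\item[Substitution.] By Lemma~\ref{lem:subst}, the substitution $\sigma$ belongs to
$\Sigma$. So $\rho_s(f^\sigma)=\rho_s(f)^\sigma$ lies in $D_K$ by
Lemma~\ref{lem:spaces}(d).
\item[Transfer.] The premise restricts to zero or to a monomial of width at most
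$w$. By Lemma~\ref{lem:monomial}, its membership in $D_K$ does not depend on $K$.
\end{description}
The last step of the certificate gives $1\in D_K$, contradicting
Lemma~\ref{lem:spaces}(c).
\end{proof}

\begin{corollary}
For every sufficiently large $n$, one can construct in time polynomial in $n$ a graph
on $n$ vertices, with an abelian automorphism group, such that every certificate for
every generating set has size $2^{\Omega(n^{1/5})}$.
\end{corollary}

\begin{proof}
Choose the largest power of two $h$ such that $G_h$ has at most $n$ vertices. Then
$h=\Omega(n^{1/5})$. Add the missing vertices by extending the path of the frame
beyond $v_0$. The proofs above are unchanged.
\end{proof}

\section{Conclusions and further work}

We have shown that certificates in Drecun's system need exponentially many monomials
in the worst case, even when they combine the symmetry rule with derivations over
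arbitrarily many fields. The bound applies to every certificate in the system, and
so it does not depend on the search strategy or on the generators chosen. We have
also determined the polynomial calculus degree of the bijective pigeonhole principle
in positive characteristic, exactly for $N\ge2p^\ell-1$ and up to a constant factor
otherwise.

The lower bound has three limits. First, it counts the monomials which the verifier
computes. The file format of \cite{Dre26} records only the rules and their
parameters, and we do not bound the length of such a file. Second, the restriction
argument does not cover additional variables, such as variables standing for
$1-x_{u,v}$. Third, the coefficients must come from fields. Over the ring $\Z_{2h}$,
a single linear combination of the equations \eqref{eq:system} gives $hs_j=0$.

The last point suggests extending the verifier by arithmetic modulo prime powers. We
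do not know whether all graphs have certificates of quasipolynomial size in the
resulting system. We also leave open whether the exponent $1/5$ can be improved.

\begin{thebibliography}{BGIP01}

\bibitem[BDM22]{BDM22}
C.~Bowman, S.~Doty and S.~Martin. Integral Schur--Weyl duality for partition
algebras. \emph{Algebraic Combinatorics} 5 (2022), 371--399.

\bibitem[BG15]{BG15}
C.~Berkholz and M.~Grohe. Limitations of algebraic approaches to graph isomorphism
testing. In \emph{ICALP}, 2015.

\bibitem[BG17]{BG17}
C.~Berkholz and M.~Grohe. Linear Diophantine equations, group CSPs, and graph
isomorphism. In \emph{SODA}, 2017.

\bibitem[BGIP01]{BGIP01}
S.~Buss, D.~Grigoriev, R.~Impagliazzo and T.~Pitassi. Linear gaps between degrees
for the polynomial calculus modulo distinct primes. \emph{Journal of Computer and
System Sciences} 62 (2001), 267--289.

\bibitem[BR98]{BR98}
P.~Beame and S.~Riis. More on the relative strength of counting principles. In
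\emph{Proof Complexity and Feasible Arithmetics}, DIMACS Series 39, 1998.

\bibitem[CE17]{CE17}
T.~Church and J.~S.~Ellenberg. Homology of FI-modules. \emph{Geometry \& Topology}
21 (2017), 2373--2418. arXiv:1506.01022.

\bibitem[CEI96]{CEI96}
M.~Clegg, J.~Edmonds and R.~Impagliazzo. Using the Groebner basis algorithm to find
proofs of unsatisfiability. In \emph{STOC}, 1996.

\bibitem[CFI92]{CFI92}
J.-Y.~Cai, M.~F\"urer and N.~Immerman. An optimal lower bound on the number of
variables for graph identification. \emph{Combinatorica} 12 (1992), 389--410.

\bibitem[DGL23]{DGL23}
A.~Dawar, E.~Gr\"adel and M.~Lichter. Limitations of the invertible-map
equivalences. \emph{Journal of Logic and Computation} 33 (2023). arXiv:2109.07218.

\bibitem[Dre26]{Dre26}
I.~Drecun. An algorithmic construction of Nullstellensatz certificates for graph
automorphism groups. arXiv:2610.28928, 2026.

\bibitem[Har15]{Har15}
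N.~Harman. Stability and periodicity in the modular representation theory of
symmetric groups. Preprint, 2015.

\bibitem[Hit26]{Hit26}
\emph{Hitting is Nullstellensatz in disguise}. arXiv:2612.37676, 2026.

\bibitem[Lic23a]{Lic23a}
M.~Lichter. Separating rank logic from polynomial time. \emph{Journal of the ACM} 70
(2023). arXiv:2104.12999.

\bibitem[Lic23b]{Lic23b}
M.~Lichter. Witnessed symmetric choice and interpretations in fixed-point logic with
counting. In \emph{ICALP}, 2023.

\bibitem[NS18]{NS18}
D.~Neuen and P.~Schweitzer. An exponential lower bound for
individualization-refinement algorithms for graph isomorphism. In \emph{STOC}, 2018.

\bibitem[Raz98]{Raz98}
A.~A.~Razborov. Lower bounds for the polynomial calculus. \emph{Computational
Complexity} 7 (1998), 291--324.

\bibitem[She26]{She26}
K.~Sheshadri. A Lean-verified proof that CPT+WSC+Rank is a proper subset of PTIME.
arXiv:2612.21673, 2026.

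\bibitem[TW22]{TW22}
J.~Tor\'an and F.~W\"orz. Number of variables for graph differentiation and the
resolution of GI formulas. In \emph{CSL}, 2022.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:shrink}}
\label{app:shrink}

\begin{proof}
For distinct rows $r,r'$ and distinct columns $c,c'$, let $\kappa(r,r';c,c')$ be the
function on this $2\times2$ board which is $1$ on $\{rc\}$ and $\{r'c'\}$, is $-1$ on
$\{rc'\}$ and $\{r'c\}$, and is zero on all other matchings. Its sum on each line is
zero. Consequently,
\begin{equation}
\label{eq:correction}
z\in Z_{k-1}(R-r-r',C-c-c')\quad\Longrightarrow\quad
z\otimes\kappa(r,r';c,c')\in Z_k(R,C).
\end{equation}

Let $\theta_0$ be a $(k-1)$-design on $(R-a,C-b)$. Its product with the design of
the perfect matching $\{ab\}$ restricts to a $(k-1)$-design on $(R,C)$. By
assumption, this extends to a $k$-design $\theta$. On matchings of size less than
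$k$, the function $\theta$ vanishes if the matching has a position other than $ab$
on $a$ or $b$. We modify $\theta$ in two steps by subtracting elements of
$Z_k(R,C)$. This keeps it a $k$-design and does not change its values on matchings
of size less than $k$.

(1) \emph{Row $a$.} For $c\in C$ and a matching $\mu$ of size $k-1$ on $(R-a,C-c)$,
put
\[
z_c(\mu)=\theta(\mu+ac)-[c=b]\,\theta_0(\mu).
\]
The right-hand side is a $(k-1)$-design on that board and vanishes on smaller
matchings. Hence $z_c\in Z_{k-1}(R-a,C-c)$. For a matching $\mu$ of size $k-1$ on
$(R-a,C)$, the equation $\partial_a\theta(\mu)=0$ gives
\[
\sum_cz_c(\mu)=\theta(\mu)-\theta_0(\mu)=0.
\]
Since $|C|\ge2(k-1)+3$, Lemma~\ref{lem:null}(b) expresses $(z_c)$ as a sum of
families with $z$ at an index $c$ and $-z$ at an index $c'$. Since
$|R-a|>2(k-1)+1$, Lemma~\ref{lem:null}(a) lets us split these further, so that each
$z$ lies in $Z_{k-1}(R-a-r,C-c-c')$ for some row $r\ne a$.

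By \eqref{eq:correction}, we may subtract $z\otimes\kappa(a,r;c,c')$ from $\theta$.
This subtracts $z$ from $z_c$, subtracts $-z$ from $z_{c'}$, and changes no other
member of the family. After all these subtractions, every $z_c$ is zero. Thus
$\theta$ vanishes on every matching which contains a position $ac$ with $c\ne b$,
and $\theta(\mu+ab)=\theta_0(\mu)$ for all matchings $\mu$ of size at most $k-1$ on
$(R-a,C-b)$.

(2) \emph{Column $b$.} For $r\in R-a$ and a matching $\mu$ of size $k-1$ on
$(R-a-r,C-b)$, put $z'_r(\mu)=\theta(\mu+rb)$. By step (1), the positions on row $a$
contribute nothing to the design equations for a matching which contains $rb$. Hence
$z'_r\in Z_{k-1}(R-a-r,C-b)$. For a matching $\mu$ of size $k-1$ on $(R-a,C-b)$, the
equation $\partial_b\theta(\mu)=0$ gives
\[
\sum_rz'_r(\mu)=\theta(\mu)-\theta(\mu+ab)=0.
\]
We have $|R-a|\ge2(k-1)+3$ and $|C-b|>2(k-1)+1$. So Lemma~\ref{lem:null} expresses
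$(z'_r)$ as a sum of families with $z$ at an index $r$ and $-z$ at an index $r'$,
where $z\in Z_{k-1}(R-a-r-r',C-b-c)$ for some column $c\ne b$. Subtracting the
functions $z\otimes\kappa(r,r';b,c)$ makes every $z'_r$ zero. These functions vanish
on matchings which cover $a$, so the conclusions of step (1) remain true.

Now $\theta(\mu+ac)=\theta(\mu+rb)=0$ for every matching $\mu$ of size less than $k$
on $(R-a,C-b)$, and all lines $r$ and $c$ of that board which $\mu$ does not cover.
The restriction of $\theta$ to $(R-a,C-b)$ therefore satisfies all the design
equations. It is a $k$-design which extends $\theta_0$.
\end{proof}

\end{document}
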